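# Lower bounds for the cut off of star bodies by random ±1 half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We cut a star body in $\mathbb R^n$ by $k$ independent random half-spaces whose normals have i.i.d. symmetric subgaussian coordinates. For $\log n\log\log n\le k\le n$, we show that the localized low $M^*$-estimate is optimal for every body, up to a constant factor in $k$. For $\pm1$ normals this fails when $k\to\infty$ and $k=o(\log n\log\log n)$, even for symmetric convex bodies. Removing a compact subset of the sphere of Gaussian width $w$ takes of the order of $w^2$ random $\pm1$ cuts if $w^2\ge(4+\delta)\log n\log\log n$ with $\delta>0$ fixed, and the constant $4$ is best possible.

## 1 Introduction

We ask how small a given star body can become when it is intersected with few random half-spaces. The setting is that of Milman and Pajor [M-P]. For $a\ge1$, a random vector $X$ in $\mathbb R^n$ belongs to $M_n(a)$ if it is symmetric and, for all $s\in\mathbb R$ and $x\in\mathbb R^n$,
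$$\mathbb E e^{s(x,X)}\le e^{a^2s^2|x|^2/2n}\qquad\text{and}\qquad \mathbb E(x,X)^2\ge |x|^2/n. \tag{1}$$
We write $X\in P_n(a)$ if, in addition, its coordinates are i.i.d. Our main example is the *sign vector*, uniformly distributed on $\{\pm1/\sqrt n\}^n$. It belongs to $P_n(1)$, and it is the case singled out in Remark (iii) after Corollary 6 of [M-P].

The Euclidean unit ball is denoted by $D$, and $g$ is a standard Gaussian vector. For a non-empty compact set $T$, put
$$R(T)=\max_{t\in T}|t|,\qquad h_T(x)=\max_{t\in T}(x,t),\qquad w(T)=\mathbb E h_T(g).$$
Thus $w(T)\le\sqrt n\,M^*(T)$, where $M^*$ is half of the mean width. A star body is a non-empty compact set $K$ with $\lambda K\subset K$ for $0\le\lambda\le1$. Given independent copies $X_1,X_2,\dots$ of $X$ and $\alpha\ge0$, set
$$\mathrm{Cyl}_k(\alpha)=\{x\ ;\ (x,X_i)\le\alpha\text{ for all }i\le k\},\qquad E_k=\{x\ ;\ (x,X_i)=0\text{ for all }i\le k\}.$$

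Milman and Pajor proved that, with high probability,
$$\mathrm{Cyl}_k\Big(\frac{\rho}{4\sqrt n}\Big)\cap K\subset\rho D \tag{2}$$
in two situations. One may take $\rho=C\sqrt{n/k}$ if $K$ is covered by $e^{ck}$ translates of $D$, and one may take $\rho=C(n/k)M^*(K)$ without that assumption. Here $c$ and $C$ depend on $a$.

Both statements follow from a localized estimate. Let $K_\rho=\{t\in S^{n-1}\ ;\ \rho t\in K\}$ and, for $x>0$,
$$r_K(x)=\sup\{\rho>0\ ;\ K_\rho\ne\emptyset,\ w(K_\rho)^2\ge x\},$$
with $\sup\emptyset=0$. Then (2) holds with high probability for each $\rho>r_K(ck)$. For the section $K\cap E_k$, this localized low $M^*$-estimate is due to Gordon [G] in the Gaussian case and to Mendelson, Pajor and Tomczak-Jaegermann [M-P-T] in the subgaussian case. The version with half-spaces follows by a standard method, recalled in Lemma 1.

Our result is the reverse inequality, for each individual body. It concerns the smallest cylinder $\mathrm{Cyl}_k(0)$, and so applies to all the others.

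**Theorem:** *Let $2\le k\le n$ and $X\in P_n(a)$. There exist $c,C>0$, depending only on $a$, such that for every star body $K\subset\mathbb R^n$,*
$$r_K\big(C(k+\log n\log k)\big)\ \le\ R\big(K\cap\mathrm{Cyl}_k(0)\big)\ \le\ r_K(ck) \tag{3}$$
*with probability at least $1-e^{-ck}-\frac{21}{k}e^{-k/\log(en/k)}$.*

If $n\ge16$ and $k\ge\log n\log\log n$, then $k+\log n\log k\le3k$. In this range the two sides of (3) differ only by a constant factor in the number of cuts. No further information on $K$ can improve the localized estimate by more than that.

For sign vectors the term $\log n\log k$ is necessary. If $k\to\infty$ and $k=o(\log n\log\log n)$, then for any fixed $C$ there are symmetric convex bodies with $r_K(Ck)=1$ whose radius after $k$ cuts tends to $0$ in probability (Theorem 9).

We also locate the transition exactly. Let $\tau(T)$ be the least $k$ such that $T\cap\mathrm{Cyl}_k(0)=\emptyset$. Theorem 10 says the following, for sign vectors, fixed $0<\delta<4$ and compact $T\subset S^{n-1}$, with probability tending to $1$:

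- If $w(T)^2\ge(4+\delta)\log n\log\log n$, then $\tau(T)$ is of the order of $w(T)^2$.
- For some $T$ with $w(T)^2=(4-\delta)\log n\log\log n$, one has $\tau(T)\le(\log n)^{1-\delta/5}$.

Lower bounds for rotation invariant sections of convex bodies are known; see [G-M-T] and the recent paper [G-L-T-V]. For convex cones, Gordon's theorem has a sharp converse [S], [A-L-M-T]. Oymak and Tropp [O-T] extended it to matrices with independent entries, with error terms that require $k$ to be at least a power of $n$. These lower bounds rely on convexity. For non-convex sets, estimating $\tau(T)$ is the perceptron capacity problem. Kim and Roche [K-R] and Talagrand [T2] showed that the discrete cube survives $cn$ random $\pm1$ cuts; see [L-S-Z] for later work on this set. We know of no earlier lower bound of this kind for $\pm1$ cuts of arbitrary sets.

As in [T2], we add the half-spaces one at a time. The quantity we follow is the width of the remaining set. We show that one cut typically lowers its square by a bounded amount. For this we select points by maximizing a random linear form, a device also used in discrepancy theory [E-S]. A small perturbation of the form then moves the maximizer to the required side of the hyperplane.

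## 2 Preliminaries

Let $\varphi$ be the standard Gaussian density. Fix $L\ge1$ and let $\nu$ be the standard Gaussian law conditioned on $[-L,L]$. Let $U$ have independent coordinates of law $\nu$, and let $\varepsilon$ be uniform on $\{\pm1\}^n$. For a non-empty compact $T\subset D$, define
$$w_L(T)=\mathbb E h_T(U),\qquad b(T)=\mathbb E h_T(\varepsilon).$$
We set $h_\emptyset=-\infty$. The classical inequalities used below can be found in [B-L-M].

The increasing map $F$ sending the Gaussian law to $\nu$ satisfies $|F(x)|\le|x|$, hence $F'(x)\le\varphi(x)/\varphi(F(x))\le1$. So a $1$-Lipschitz function $f$ of $U$ is also a $1$-Lipschitz function of $g$, and Gaussian concentration gives
$$\mathbb E e^{s(f(U)-\mathbb Ef(U))}\le e^{s^2/2},\qquad s\in\mathbb R. \tag{4}$$
Suppose that $q=\mathbb P(f(U)>d)\le1/2$, and write $q=\int_z^\infty\varphi$ with $z\ge0$. By the Gaussian isoperimetric inequality,
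$$\mathbb P(f(U)>d+s)\le\int_z^\infty\varphi(x+s)\,dx\le qe^{-s^2/2},\qquad s\ge0.$$
Integrating in $s$, we obtain
$$\mathbb E(f(U)-d)_+\le2q. \tag{5}$$

One may construct $U$ from $g$ by replacing each coordinate outside $[-L,L]$ by an independent sample of $\nu$. Then $\mathbb E(g_1-U_1)^2\le2\,\mathbb Eg_1^2\mathbf 1_{|g_1|>L}\le4Le^{-L^2/2}$, and therefore
$$|w(T)-w_L(T)|\le2\big(nLe^{-L^2/2}\big)^{1/2}. \tag{6}$$
The signs of the $U_j$ are independent of their moduli, and $\mathbb E|U_j|\ge1/3$. By Jensen's inequality,
$$b(T)\le3w_L(T). \tag{7}$$

Next, let $\psi$ be an odd function on $[-L,L]$ with $|\psi(z)|\le A(1+|z|)$ and $|\psi(z)|\le B$. Write $\psi(U)=(\psi(U_j))_j$. The function $y\mapsto\mathbb Eh_T((\varepsilon_jy_j)_j)$ is convex and even in each coordinate, so it is non-decreasing in each $|y_j|$. Consequently
$$\mathbb Eh_T(\psi(U))\le A\big(b(T)+w_L(T)\big)\le4Aw_L(T).$$
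A convex $1$-Lipschitz function of independent variables in $[-B,B]$ exceeds its mean by $s$ with probability at most $e^{-s^2/8B^2}$ ([B-L-M], Theorem 6.10). Hence
$$\mathbb P\big(h_T(\psi(U))>4Aw_L(T)+s\big)\le e^{-s^2/8B^2},\qquad s>0. \tag{8}$$

For $X\in P_n(a)$, write $\sqrt nX=(\varepsilon_j\eta_j)_j$, where the $\eta_j\ge0$ are i.i.d. and independent of $\varepsilon$. Put $m=\mathbb E\eta_1$. By (1), $\eta_1$ is subgaussian, and $m\ge(\mathbb E\eta_1^2)^{3/2}(\mathbb E\eta_1^4)^{-1/2}\ge c(a)>0$. So there is a least number $\sigma\ge1$ such that
$$\mathbb Ee^{s(\eta_1/m-1)}\le e^{(\sigma^2-1)s^2/2},\qquad s\in\mathbb R, \tag{9}$$
and it is bounded in terms of $a$. For the sign vector, $\sigma=1$.

We finish with the upper bound. It is an instance of the small-ball method of Koltchinskii and Mendelson [K-M].

**Lemma 1** *Let $X\in M_n(a)$. There is $c=c(a)>0$ such that, if $k\ge1$ and $T\subset S^{n-1}$ is compact with $w(T)^2\le ck$, then $T\cap\mathrm{Cyl}_k\big(\frac1{4\sqrt n}\big)=\emptyset$ with probability at least $1-e^{-ck}$.*

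**Proof:** Put $\xi_i=\sqrt nX_i$. By Lemma 1 of [M-P], there is $p=p(a)>0$ with $\mathbb P((t,\xi_i)>1/2)\ge p$ for every unit vector $t$. Let $f$ be $0$ on $(-\infty,1/4]$, $1$ on $[1/2,\infty)$, and affine in between. Set
$$Z=\sup_{t\in T}\sum_{i\le k}\big[\mathbb Ef((t,\xi_i))-f((t,\xi_i))\big].$$
Symmetrization and contraction give $\mathbb EZ\le8\,\mathbb Eh_T(\xi_1+\dots+\xi_k)$.

Talagrand's comparison theorem [T1] states that $\mathbb Eh_T(Y)\le C_0aw(T)$ whenever $\mathbb Ee^{(x,Y)}\le e^{a^2|x|^2/2}$ for all $x$, with $C_0$ absolute. Hence $\mathbb EZ\le8C_0a\sqrt k\,w(T)\le pk/4$ for small $c$. By the bounded differences inequality, $Z\le pk/2$ with probability at least $1-e^{-p^2k/8}$. On this event, every $t\in T$ satisfies $(t,\xi_i)>1/4$ for some $i\le k$. □

## 3 One random cut

We first perturb $U$ so that it keeps its law but becomes correlated with $\varepsilon$.

**Lemma 2** *Let $0<\delta<1$ and $0<\theta\le(1-\delta)/L$. Let $\varepsilon_1$ and $U_1$ be independent. There is a function $V_1$ of $(\varepsilon_1,U_1)$ such that:*

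*1) $V_1$ has law $\nu$, and $\mathbb E(\varepsilon_1\mid V_1)=\theta V_1$.*

*2) $|V_1-U_1|\le\theta/\delta$.*

*3) $\mathbb E(U_1-V_1\mid U_1)=\psi_0(U_1)$ and $\mathbb E(V_1-U_1\mid V_1)=\psi_1(V_1)$, where $\psi_0,\psi_1$ are odd and*
$$|\psi_i(z)|\le\min\big\{\theta/\delta,\ 3\theta^2\delta^{-2}(1+|z|)\big\}.$$

**Proof:** For $|s|\le\theta$ and $|x|\le L$ we have $1+sx\ge\delta$. So for $u\in[-L,L]$ there is a unique $v=v(s,u)\in[-L,L]$ with
$$\int_{-L}^{v}(1+sx)\varphi(x)\,dx=\int_{-L}^u\varphi(x)\,dx. \tag{10}$$
Note that $v(0,u)=u$ and $v(-s,-u)=-v(s,u)$. Set $V_1=v(\theta\varepsilon_1,U_1)$. For $e=\pm1$,
$$\mathbb P(\varepsilon_1=e,\ V_1\in dv)=\tfrac12(1+\theta ev)\,\nu(dv),$$
which proves 1).

Differentiating (10) gives
$$\frac{\partial v}{\partial s}=\frac{\chi(v)}{1+sv},\qquad \chi(v)=1-\frac{\varphi(L)}{\varphi(v)}.$$
On $[-L,L]$ we have $0\le\chi\le1$ and $|\chi'(v)|\le|v|$. Thus $0\le\partial v/\partial s\le1/\delta$, which proves 2).

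Let $z$ be either $U_1$ or $V_1$. Every $x$ between $U_1$ and $V_1$ satisfies $|x-z|\le\theta/\delta$, and hence $|x|\le(1+|z|)/\delta$. For $s$ between $0$ and $\theta\varepsilon_1$, the point $x=v(s,U_1)$ lies in this interval. Therefore
$$\Big|\frac{\chi(x)}{1+sx}-\chi(z)\Big|\le\frac{\theta|x|}{\delta}+|\chi(x)-\chi(z)|\le\frac{2\theta(1+|z|)}{\delta^2}.$$
Integration in $s$ yields
$$|V_1-U_1-\theta\varepsilon_1\chi(z)|\le2\theta^2\delta^{-2}(1+|z|).$$
Take $z=U_1$ and use $\mathbb E(\varepsilon_1\mid U_1)=0$. Then take $z=V_1$ and use 1). Together with 2), this gives the bounds in 3). The functions $\psi_i$ are odd because the law of $(\varepsilon_1,U_1,V_1)$ is symmetric. □

**Lemma 3** *Let $X\in P_n(a)$ be independent of $U$. Let $T\subset D$ be non-empty and compact, and put*
$$w=w_L(T),\qquad \Sigma=\sigma^2+L^{-2},\qquad T'=\{t\in T\ ;\ (t,X)\le0\}.$$
*For $0<\delta<1$ and $0<u\le(1-\delta)w/L$,*
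$$\mathbb P\Big(h_T(U)-h_{T'}(U)>\frac{36u^2}{\delta^2w}\Big)\le10\,e^{-u^2/2\Sigma}. \tag{11}$$
*If $T$ is convex, the same holds for $T'=\{t\in T\ ;\ (t,X)=0\}$.*

**Proof:** We first treat the half-space, with $5$ in place of $10$. By the symmetry of $X$, we may take $T'=\{t\in T\ ;\ (t,X)\ge0\}$.

Write $\sqrt nX=(\varepsilon_j\eta_j)_j$, with $\varepsilon,\eta,U$ independent. Apply Lemma 2 in each coordinate with $\theta=u/w$. This gives a vector $V$ with the law of $U$. Choose a Borel map $x\mapsto t(x)\in T$ with $(x,t(x))=h_T(x)$, and put $t_0=t(U)$ and $t_1=t(V)$.

*The point $t_1$ is likely to lie in $T'$.* Let $S=\sqrt n\,(t_1,X)/m$ and $s>0$. Given $V$, the signs $\varepsilon_j$ are independent, and $(\varepsilon,t_1)$ has mean $\theta(V,t_1)=\theta h_T(V)$. We apply in turn (9), Hoeffding's lemma conditionally on $V$, and (4):
$$\mathbb Ee^{-sS}\le e^{(\sigma^2-1)s^2/2}\,\mathbb Ee^{-s(\varepsilon,t_1)}\le e^{\sigma^2s^2/2}\,\mathbb Ee^{-s\theta h_T(V)}\le e^{-su+(\sigma^2+\theta^2)s^2/2}.$$
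Since $\theta\le1/L$, the choice $s=u/\Sigma$ gives
$$\mathbb P(t_1\notin T')\le e^{-u^2/2\Sigma}. \tag{12}$$

*The point $t_1$ almost maximizes $(U,\cdot)$.* Since $(V,t_0)\le(V,t_1)$,
$$h_T(U)-(U,t_1)\le(U-V,t_0)+(V-U,t_1). \tag{13}$$
Put $B=\theta/\delta$. Given $U$, the coordinates of $U-V$ are independent and bounded by $B$, and $t_0$ is fixed. The conditional mean of $(U-V,t_0)$ is $(\psi_0(U),t_0)\le h_T(\psi_0(U))$. By Hoeffding's inequality,
$$\mathbb P\big((U-V,t_0)>h_T(\psi_0(U))+3Bu\big)\le e^{-u^2}.$$
By (8) with $A=3\theta^2/\delta^2$,
$$\mathbb P\big(h_T(\psi_0(U))>12\theta^2\delta^{-2}w+3Bu\big)\le e^{-u^2}.$$
So $(U-V,t_0)\le18u^2/(\delta^2w)$ outside an event of probability at most $2e^{-u^2}$. Conditioning on $V$ and using $\psi_1$ gives the same bound for $(V-U,t_1)$.

When $t_1\in T'$ we have $h_{T'}(U)\ge(U,t_1)$. Since $\Sigma\ge1$, (12) and (13) prove (11) with the constant $5$.

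Finally, let $T$ be convex, and let $T^+,T^-$ be its intersections with the two closed half-spaces. A segment from $T^+$ to $T^-$ meets the hyperplane section $T'$. Hence $h_{T'}\ge\min(h_{T^+},h_{T^-})$, and a union bound finishes the proof. □

## 4 Lower bound for star bodies

Iterating Lemma 3 gives the following dimension-free estimate, from which all our lower bounds follow.

**Theorem 4** *Let $X\in P_n(a)$ and $0<\delta<1$. There is $c=c(a,\delta)>0$ with the following property. Let $L\ge1$, let $T\subset D$ be non-empty and compact, and put $w=w_L(T)$. If $1\le k\le cw^2$, then*
$$\mathbb P\big(T\cap\mathrm{Cyl}_k(0)=\emptyset\big)\le e^{-cw^2}+20k\exp\Big(-\frac{(1-\delta)^4w^2}{2(\sigma^2L^2+1)}\Big).$$
*If $T$ is convex, the same holds with $E_k$ in place of $\mathrm{Cyl}_k(0)$.*

**Proof:** Take
$$c\le\frac{\delta^3(1-\delta)}{1152(\sigma^2+1)}.$$
Then $1\le cw^2$ implies $\delta w\ge4$.

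Let $T_0=T$ and $T_i=T\cap\mathrm{Cyl}_i(0)$, or $T_i=T\cap E_i$ for the second assertion. Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. Let $\Omega_i$ be the event that $T_i\ne\emptyset$ and $w_L(T_i)\ge(1-\delta)w$.

Take $U$ independent of all the $X_i$. Define $\Delta_i=h_{T_{i-1}}(U)-h_{T_i}(U)\in[0,\infty]$ on $\Omega_{i-1}$, and $\Delta_i=0$ elsewhere. Put
$$\lambda=\frac{36}{\delta^2(1-\delta)w},\qquad u_0=\frac{(1-\delta)^2w}{L}.$$
Lemma 3, applied to $T_{i-1}$, gives
$$\mathbb P(\Delta_i>\lambda u^2\mid\mathcal F_{i-1})\le10e^{-u^2/2\Sigma},\qquad0<u\le u_0. \tag{14}$$
Averaging over $U$ only, define the $\mathcal F_i$-measurable variables
$$Y_i=\mathbb E_U\min(\Delta_i/\lambda,u_0^2),\qquad q_i=\mathbb P_U(\Delta_i>\lambda u_0^2).$$

By Jensen's inequality and (14),
$$\mathbb E\big(e^{Y_i/4\Sigma}\mid\mathcal F_{i-1}\big)\le1+\int_0^\infty\frac{10}{4\Sigma}e^{-y/4\Sigma}\,dy=11.$$
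It follows that
$$\mathbb P\Big(\lambda\sum_{i\le k}Y_i>\frac{\delta w}2\Big)\le11^k\exp\Big(-\frac{\delta^3(1-\delta)w^2}{288\Sigma}\Big)\le e^{3k-4cw^2}\le e^{-cw^2}. \tag{15}$$
By Markov's inequality and (14),
$$\mathbb P\Big(\sum_{i\le k}q_i>\frac12\Big)\le20ke^{-u_0^2/2\Sigma}. \tag{16}$$
The right-hand sides of (15) and (16) are the two terms in the statement.

Suppose that neither of these events occurs. We show by induction that $\Omega_j$ holds for all $j\le k$. It holds for $j=0$. Assume that $\Omega_0,\dots,\Omega_{j-1}$ hold, and let $1\le i\le j$. Since $q_i\le1/2$, the set $T_i$ is non-empty, and $\Delta_i$ is a $2$-Lipschitz function of $U$. By (5),
$$w_L(T_{i-1})-w_L(T_i)=\lambda Y_i+\mathbb E_U(\Delta_i-\lambda u_0^2)_+\le\lambda Y_i+4q_i.$$
Summing over $i\le j$ gives $w-w_L(T_j)\le\delta w/2+2\le\delta w$. Thus $\Omega_j$ holds. In particular $T_k\ne\emptyset$. □

We now choose $L$ so that the truncated width is close to the Gaussian one.

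**Theorem 5** *Let $X\in P_n(a)$ and $0<\delta<1$. There exist $c>0$ and $C\ge e$, depending only on $a$ and $\delta$, with the following property. Let $T\subset D$ be non-empty and compact, and put $w=w(T)$. If $1\le k\le cw^2$, then*
$$\mathbb P\big(T\cap\mathrm{Cyl}_k(0)=\emptyset\big)\le21k\exp\Big(-\frac{(1-\delta)w^2}{4\sigma^2\log(Cn/w^2)}\Big). \tag{17}$$
*If $T$ is convex, the same holds with $E_k$ in place of $\mathrm{Cyl}_k(0)$.*

**Proof:** Choose $0<\gamma<1$ with $(1-\gamma)^6(1+\gamma)^{-2}\ge1-\delta$. Let $c_1=c(a,\gamma)$ be given by Theorem 4. Put
$$\ell=\log(Cn/w^2),\qquad L^2=2(1+\gamma)\ell.$$
Since $w^2\le n$, we have $\ell\ge\log C$. Moreover,
$$nLe^{-L^2/2}=\sqrt{2(1+\gamma)\ell}\;e^{-\gamma\ell}\;\frac{w^2}{C}.$$
Using (6), we can therefore choose $C$ so large that
$$w_L(T)\ge(1-\gamma)w,\qquad\sigma^2L^2+1\le2(1+\gamma)^2\sigma^2\ell,\qquad c_1(1-\gamma)^2\ge1/\ell.$$
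With $c=c_1(1-\gamma)^2$, Theorem 4 applies. Each of its two exponentials is at most the exponential in (17). □

The next statement contains the Theorem of the introduction.

**Theorem 6** *Let $2\le k\le n$ and $X\in P_n(a)$. There exist $c,C>0$, depending only on $a$, such that the following hold for every star body $K\subset\mathbb R^n$.*

*1) With probability at least $1-\frac{21}ke^{-k/\log(en/k)}$,*
$$R\big(K\cap\mathrm{Cyl}_k(0)\big)\ge r_K\big(C(k+\log n\log k)\big).$$

*2) For each $\rho>r_K(ck)$, the inclusion (2) holds with probability at least $1-e^{-ck}$. So does the inequality $R(K\cap\mathrm{Cyl}_k(0))\le r_K(ck)$.*

**Proof:** 1) Let $c_1,C_1$ be the constants of Theorem 5 for $\delta=1/2$, and take $C\ge\max(1/c_1,C_1,16\sigma^2)$. Put $x=C(k+\log n\log k)$ and $r=r_K(x)$. We may assume $r>0$.

As $\rho$ increases to $r$, the non-empty compact sets $K_\rho$ decrease to $K_r$, and their support functions converge. So $K_r\ne\emptyset$, and $w=w(K_r)$ satisfies $w^2\ge x$. In particular $k\le c_1w^2$ and $\log(C_1n/w^2)\le\log(n/k)$. Hence
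$$\frac{w^2}{8\sigma^2\log(C_1n/w^2)}\ge\frac{2k}{\log(en/k)}+2\log k.$$
By (17), the cone $\mathrm{Cyl}_k(0)$ contains a point $t\in K_r$ with the stated probability. It then contains $rt\in K$.

2) Take $c$ from Lemma 1. For $\rho>r_K(ck)$, either $K_\rho$ is empty or $w(K_\rho)^2<ck$. So with probability at least $1-e^{-ck}$, the left-hand side of (2) has no point of norm $\rho$. Being star shaped, it then lies in $\rho D$. Letting $\rho$ decrease to $r_K(ck)$ gives the last assertion. □

**Remarks:** (i) Part 2) uses only $X\in M_n(a)$, and it contains the two estimates of [M-P] quoted in the introduction. First, $w(K_\rho)\le\sqrt n\,M^*(K)/\rho$, so $r_K(ck)\le\sqrt{n/(ck)}\,M^*(K)$. Second, if $e^{ck/8}$ translates of $D$ cover $K$, then $w(K_\rho)\le\frac12\sqrt{ck}+2\sqrt n/\rho$, so $r_K(ck)\le4\sqrt{n/(ck)}$.

(ii) Part 1) does not extend to all of $M_n(a)$. Let $\zeta$ be uniform on $\{0,\sqrt2\}$ and independent of $g$. Then $X=n^{-1/2}(g_1,\zeta g_2,\dots,\zeta g_n)$ belongs to $M_n(\sqrt2)$. The set $T=\{t\in S^{n-1}\ ;\ t_1=1/\sqrt2\}$ has $w(T)^2\sim n/2$. Yet a single cut removes it whenever $\zeta=0$ and $g_1>0$, which has probability $1/4$.

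## 5 Applications and examples

For convex bodies, the lower bound already holds for the section by $E_k$. This reverses the estimate of [M-P-T], in particular for kernels of random $\pm1$ matrices.

**Corollary 7** *Let $2\le k\le n$ and $X\in P_n(a)$. There is $C=C(a)$ such that, for every convex compact set $K$ containing $0$,*
$$R(K\cap E_k)\ge\tfrac12\,r_K\big(C(k+\log n\log k)\big)$$
*with probability at least $1-\frac{21}ke^{-k/\log(en/k)}$.*

**Proof:** Let $C$ be $16$ times the constant of Theorem 6, and suppose $r=r_K(C(k+\log n\log k))>0$. Fix $t_0\in K_r$ and set
$$T=\tfrac34t_0+\tfrac14\mathrm{conv}(K_r).$$
This is a convex compact subset of $D$ whose points have norm at least $1/2$. Also $rT\subset K$ and $w(T)=w(K_r)/4$. Apply the convex case of Theorem 5 to $T$, with the computation in the proof of Theorem 6. □

**Remark:** Convexity is needed here. A finite union of segments $[0,t]$ in generic directions meets each hyperplane with a $\pm1$ normal only at $0$, whatever its width. Half-spaces thus allow a converse for all star bodies, and sections do not. We do not treat symmetric slabs for non-convex bodies.

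Taking $L=1$ instead gives a bound in which the dimension does not appear.

**Corollary 8** *Let $X\in P_n(a)$. There is $c=c(a)>0$ such that, for every non-empty compact $T\subset D$ and $1\le k\le c\,b(T)^2$,*
$$\mathbb P\big(T\cap\mathrm{Cyl}_k(0)\ne\emptyset\big)\ge1-e^{-c\,b(T)^2}.$$

**Proof:** Apply Theorem 4 with $L=1$ and $\delta=1/2$, and use (7). The probability of an empty intersection is at most $21ke^{-c'b(T)^2}$, with $c'=c'(a)$. Since $21k\le e^{4k}$, it suffices to decrease $c$ so that $5c\le c'$. □

For $T=\{\pm1/\sqrt n\}^n$ we have $b(T)^2=n$. Apart from the numerical constant, this recovers the theorem of Kim and Roche.

We now show that, for sign vectors, neither the constant $4$ in (17) nor the order of the term $\log n\log k$ in (3) can be improved.

**Theorem 9** *Let $X$ be the sign vector and let $n\to\infty$. The parameters below depend on $n$.*

*1) Suppose $w>0$, $w^2/\log n\to\infty$ and $w^2/n\to0$. For large $n$ there are finite sets $T\subset S^{n-1}$ with $w(T)=w$ such that, for all $k\ge1$,*
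$$\mathbb P\big(T\cap\mathrm{Cyl}_k(1/\sqrt n)=\emptyset\big)\ge1-e^{-kp},\qquad p=\exp\Big(-\frac{(1+o(1))\,w^2}{4\log(n/w^2)}\Big).$$

*2) Suppose $k\to\infty$, $k\le n$ and $1\le x=o(\log n\log k)$. For large $n$ there are centrally symmetric convex bodies $K\subset D$ with $r_K(x)=1$ such that*
$$R\big(K\cap\mathrm{Cyl}_k(1/\sqrt n)\big)\to0\quad\text{in probability.}$$

**Proof:** One construction serves both parts; in part 2), put $w=\sqrt x$. Let $s=\lceil w^2\rceil$ and $N=\lfloor n/(2s)\rfloor$, so that $N\to\infty$. Choose disjoint sets of coordinates $I_1,\dots,I_s$, each of size $N$. At least $n/2$ coordinates remain. Let $v$ be their indicator vector, normalized to length $1$. Put
$$\mu=\mathbb E\max_{j\le N}g_j\sim\sqrt{2\log(n/w^2)},\qquad d=\frac w\mu,\qquad\beta=\frac d{\sqrt s}\le\frac1\mu\to0.$$
With $(e_j)$ the canonical basis, define
$$T=\Big\{\sqrt{1-\beta^2}\,v+\frac ds(e_{j_1}+\dots+e_{j_s})\ ;\ j_1\in I_1,\dots,j_s\in I_s\Big\}.$$
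Then $T\subset S^{n-1}$ and $w(T)=d\mu=w$. The second summand has Euclidean norm $\beta$ and $\ell_1$ norm $d$. We use the classical moderate deviation estimate for the binomial law:
$$\mathbb P\big((\varepsilon,v)>z\big)=e^{-(1+o(1))z^2/2}\qquad\text{if }z\to\infty\text{ and }z=o(\sqrt n). \tag{18}$$

1) Here $d\to\infty$ and $d=o(\sqrt n)$. Let $z=(d+1)/\sqrt{1-\beta^2}\sim d$. If $(\varepsilon,v)>z$, then $(\varepsilon,t)>1$ for every $t\in T$, so this one cut removes all of $T$. By (18), this happens with a probability $p$ of the stated form. The $k$ cuts are independent, and the claim follows.

2) Now $d^2\sim x/(2\log n)=o(\log k)$. Let
$$K=\mathrm{conv}\big(T\cup(-T)\cup n^{-1/2}D\big).$$
Since $T\subset K\subset D$, we have $r_K(x)=1$. Every point of $K$ can be written as $\lambda v+y$, with $|y|\le\beta+n^{-1/2}$ and $\|y\|_1\le d+1$.

By (18), $\mathbb P((\varepsilon,v)>\sqrt{\log k})=k^{-1/2+o(1)}$. So with probability tending to $1$ there are $i,i'\le k$ with
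$$\sqrt n\,(v,X_i)>\sqrt{\log k}\qquad\text{and}\qquad\sqrt n\,(v,X_{i'})<-\sqrt{\log k}.$$
If $\lambda v+y\in\mathrm{Cyl}_k(1/\sqrt n)$, these two cuts force $|\lambda|\sqrt{\log k}\le1+\|y\|_1\le d+2$. Therefore
$$R\big(K\cap\mathrm{Cyl}_k(1/\sqrt n)\big)\le\frac{d+2}{\sqrt{\log k}}+\beta+n^{-1/2}\to0.\qquad\square$$

**Remark:** Suppose $k\to\infty$ and $k=o(\log n\log\log n)$. Then $k=o(\log n\log k)$, as one sees by separating the cases $k\le\sqrt{\log n}$ and $k>\sqrt{\log n}$. So part 2) applies with $x=Ck$ for any fixed $C$. In this range, no lower bound of the form $c\,r_K(Ck)$ holds for all symmetric convex bodies, either for half-spaces or for sections.

Our last result determines the width above which every set resists of the order of $w^2$ cuts.

**Theorem 10** *Let $X$ be the sign vector and fix $0<\delta<4$.*

*1) There exist $c=c(\delta)>0$ and an absolute constant $C$ such that, for any compact sets $T_n\subset S^{n-1}$ with $w(T_n)^2\ge(4+\delta)\log n\log\log n$,*
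$$\mathbb P\big(c\,w(T_n)^2\le\tau(T_n)\le C\,w(T_n)^2\big)\to1.$$

*2) For large $n$ there are finite sets $T_n\subset S^{n-1}$ with $w(T_n)^2=(4-\delta)\log n\log\log n$ such that*
$$\mathbb P\big(\tau(T_n)\le(\log n)^{1-\delta/5}\big)\to1.$$

**Proof:** 1) The upper bound follows from Lemma 1. For the lower bound, choose $0<\delta'<1$ with $\kappa=(1-\delta')(1+\delta/4)>1$. Apply Theorem 5 with $\delta'$, $\sigma=1$, $w=w(T_n)$ and $k=\lfloor cw^2\rfloor$, where we may assume $c\le1$. For large $n$ it gives
$$\mathbb P(\tau(T_n)\le k)\le21w^2\exp\Big(-\frac{(1-\delta')w^2}{4\log n}\Big).$$
The right-hand side decreases in $w^2$ once $w^2\ge4\log n/(1-\delta')$. It is therefore at most $21(4+\delta)(\log n)^{1-\kappa}\log\log n$, which tends to $0$.

2) Take the sets of Theorem 9, part 1). Here $p=(\log n)^{-1+\delta/4+o(1)}$. For $k=\lfloor(\log n)^{1-\delta/5}\rfloor$ we get $kp\to\infty$, and $\mathrm{Cyl}_k(0)\subset\mathrm{Cyl}_k(1/\sqrt n)$. □
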